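# PROPENSITY ERRORS MULTIPLY: EXACT MINIMAX RATES FOR INSTANCE-DEPENDENT COMPLEMENTARY MULTI-LABEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In complementary multi-label learning, an annotator rules out irrelevant labels with $K$ unknown propensities that depend on the instance. Label by label, a propensity cannot be separated from the class posterior, and the existing guarantee needs a correct logistic model for every propensity. We show that no propensity model is needed when the labels are correlated and are selected independently, and we determine exactly what the unknown propensities cost. The posterior has linear heads on a fixed representation and label interactions of any order. Given any predictors of the $K$ observed indicators, with small errors $\epsilon_1,\dots,\epsilon_K$, the minimax excess risk is of order $1/n+\prod_j\epsilon_j^2$. If propensity $j$ is Hölder with exponent $\gamma_j\le1$ in dimension $d$, the minimax excess risk is of order $n^{-\min\{1,\,2(\Gamma+\Gamma')/(d+2\Gamma')\}}$. Here $\Gamma=\sum_j\gamma_j$, and $\Gamma'$ is the largest such sum over an even number of labels. Thus smoothness adds across labels, and the fully supervised rate is attained exactly when $\Gamma\ge d/2$. Below this threshold, the optimal rate depends on the parity of $K$.

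## 1 INTRODUCTION

Complete label vectors are costly, and weakly supervised learning asks what can be learned from cheaper annotations. A complementary label is one such annotation: it names a class that an instance does not have (Ishida et al., 2017). In complementary multi-label learning (CMLL), each instance carries a set of them. Most methods take their selection to be uniform or to depend only on the labels (Gao et al., 2023; 2024; 2025; Wang et al., 2026). Real annotators, however, rule out what looks wrong for the instance in front of them.

ID-CMLL (Anonymous, 2027) models this behavior by a propensity $e_j(\mathbf x)$ for each label. If $\eta_j$ is the posterior, label $j$ is ruled out with probability $q_j=(1-\eta_j)e_j$. ID-CMLL splits this product by assuming that both factors are logistic in a frozen representation and that the first is larger on average. Its error bound is linear in the largest propensity error. This leaves open whether the classifier can be learned when the form of the propensities is unknown, and at what cost.

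This paper answers both questions for correlated labels under independent selection. We use the joint law of the $K$ indicators, which label-wise methods discard. Each propensity enters this law affinely, which allows estimating functions whose bias is a product of $K$ errors. The contributions are as follows.

- We identify the posterior under arbitrary measurable propensities, without anchor points or an orientation assumption (Theorem 2.5).
- We prove that the errors of black-box predictors enter the excess risk through their product, and that no method does better (Theorem 2.6).
- We find the minimax rate for Hölder propensities, for every $K\ge3$ and all exponents in $(0,1]$, with no logarithmic gap (Theorem 2.7). For any common exponent, however small, enough labels restore the supervised rate.

Table 1: Guarantees for instance-dependent CMLL. The assumptions of ID-CMLL and of this paper are not nested.

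| Result | Propensities | Source of identification | Nuisance term in the excess risk | Lower bound |
|---|---|---|---|---|
| ID-CMLL, Theorem K.1 | logistic | functional form, orientation | $\max_j\lVert\hat e_j-e_j\rVert_\infty$ plus class-prior error | × |
| Theorem 2.6 | measurable | label interactions, independent selection | $\prod_j\epsilon_j^2$ | ✓ |
| Theorem 2.7 | Hölder | same | $n^{-2(\Gamma+\Gamma')/(d+2\Gamma')}$ | ✓ |

## 2 METHODOLOGY

We describe the model, construct two estimators, and state their guarantees.

### 2.1 Problem Setup

Let $V=\{1,\dots,K\}$ with $K\ge3$, and write $u^S=\prod_{j\in S}u_j$ for $S\subseteq V$. An instance $\mathbf x\in\mathcal X\subseteq\mathbb R^d$ has a fixed non-atomic law $P_X$ and a label vector $\mathbf y\in\{0,1\}^K$. Put $\eta_j(\mathbf x)=p(y_j=1\mid\mathbf x)$. Let $R(f)$ be the binary cross-entropy risk of $f:\mathcal X\to[0,1]^K$ on the true labels, summed over $j$. The excess risk is $\mathcal E(f)=R(f)-R(\eta)$.

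**Assumption 2.1** (Linear Heads with Label Interactions)**.** The representation $\mathbf z=h(\mathbf x)$ is known and bounded, and its support contains a non-empty open set. The labels follow

$$p_\theta(\mathbf y\mid\mathbf x)\propto\exp\Big(\sum_j a_j(\mathbf x)y_j+\sum_{|T|\ge2}J_T\,y^T\Big),\qquad a_j=\mathbf w_j^\top\mathbf z+\beta_j. \tag{1}$$

The parameter $\theta=(\mathbf w,\beta,J)$ lies in a known compact set $\Theta$, which contains a segment along which only $\beta_1$ varies. Every $\theta\in\Theta$ satisfies:

(i) the graph with edges $\{ij:J_{\{i,j\}}\ne0\}$ is connected;

(ii) $\sum_jk_j\mathbf w_j\ne0$ for every nonzero integer vector $k$ with $\max_j|k_j|\le2^K$.

Conditions (i) and (ii) exclude only finitely many proper linear subspaces. The segment is used only for lower bounds. Setting $J=0$ in Eq. (1) would give the logistic posterior of ID-CMLL.

### 2.2 Complementary Label Generation

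We observe $n$ independent copies $O_i=(\mathbf x_i,\bar{\mathbf y}_i)$, where $\bar y_j=1$ means that label $j$ was ruled out. The complementary set may be empty.

**Assumption 2.2** (Independent Instance-Dependent Selection)**.** Given $(\mathbf x,\mathbf y)$, the indicators $\bar y_j$ are independent, and
$$p(\bar y_j=1\mid\mathbf x,\mathbf y)=(1-y_j)\,e_j(\mathbf x).$$
The functions $e_j:\mathcal X\to[e_{\min},1]$ are measurable and unknown, where $0<e_{\min}\le1/4$.

Let $\theta^*$ be the true parameter. Define

$$q_j(\mathbf x)=p(\bar y_j=1\mid\mathbf x),\qquad \pi_\theta(S\mid\mathbf x)=p_\theta(y_j=0\ \ \forall j\in S\mid\mathbf x),\qquad \lambda_\theta(S\mid\mathbf x)=\frac{\pi_\theta(S\mid\mathbf x)}{\prod_{j\in S}\pi_\theta(\{j\}\mid\mathbf x)}.$$

We omit $\mathbf x$ when it is clear.

**Lemma 2.3** (Moment Factorization)**.** *For every $S\subseteq V$,*
$$\mathbb E[\bar y^S\mid\mathbf x]=e^S\,\pi_{\theta^*}(S)=q^S\,\lambda_{\theta^*}(S).$$

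Indeed, $\mathbb E[\bar y^S\mid\mathbf x,\mathbf y]=e^S\prod_{j\in S}(1-y_j)$, and $q_j=e_j\pi_{\theta^*}(\{j\})$.

### 2.3 Estimating Functions with Product Bias

Let $\hat q:\mathcal X\to[0,1]^K$ be any predictor of the observed indicators, fitted on separate data. Fitting it is an ordinary supervised task. Define

$$\psi_\theta(O)=\sum_{S\subseteq V}(-1)^{K-|S|}\,\frac{\bar y^S\,\hat q(\mathbf x)^{V\setminus S}}{\lambda_\theta(S\mid\mathbf x)}. \tag{2}$$

The second estimating function replaces the predictor by two neighboring observations. If $K$ is even, let $V'=V$. If $K$ is odd, let $V'=V\setminus\{K\}$. Put $V''=V\setminus V'$ and $\xi_\theta(S;O)=\bar y^S/\pi_\theta(S\mid\mathbf x)$, and define

$$\Psi_\theta(O,O',O'')=\sum_{S\subseteq V}(-1)^{K-|S|}\,\xi_\theta(S;O)\,\xi_\theta(V'\setminus S;O')\,\xi_\theta(V''\setminus S;O''). \tag{3}$$

**Lemma 2.4** (Product Bias)**.** *For independent observations,*

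$$\mathbb E[\psi_{\theta^*}\mid\mathbf x]=\prod_{j\in V}\big(q_j(\mathbf x)-\hat q_j(\mathbf x)\big),$$

$$\mathbb E[\Psi_{\theta^*}\mid\mathbf x,\mathbf x',\mathbf x'']=\prod_{j\in V'}\big(e_j(\mathbf x)-e_j(\mathbf x')\big)\prod_{j\in V''}\big(e_j(\mathbf x)-e_j(\mathbf x'')\big).$$

Both identities follow by expanding the right-hand sides and applying Lemma 2.3.

### 2.4 Identification and Estimation without a Propensity Model

A small bias helps only if the estimating function also responds to errors in $\theta$. This response is governed by

$$G_\theta(\mathbf x)=\nabla_\theta\sum_{S\subseteq V}(-1)^{K-|S|}\log\pi_\theta(S\mid\mathbf x).$$

**Theorem 2.5** (Identification and Full Rank)**.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $\theta,\theta'\in\Theta$ and $\lambda_\theta=\lambda_{\theta'}$ almost surely, then $\theta=\theta'$. Hence the observed law determines $\theta^*$ and, almost everywhere, every $e_j$.*

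*(b) There is $c>0$ such that $\mathbb E[G_\theta G_\theta^\top]\succeq cI$ for all $\theta\in\Theta$.*

Part (b) says that a single interaction involving all $K$ labels detects every direction in the parameter space.

Both estimators start from the pilot

$$\tilde\theta\in\arg\min_{\theta\in\Theta}\ \sum_i\sum_S\big(\bar y_i^S-\lambda_\theta(S\mid\mathbf x_i)\,\hat q(\mathbf x_i)^S\big)^2. \tag{4}$$

For a small constant $\rho$, they return the posterior $\hat f=\eta_{\hat\theta}$ at

$$\hat\theta\in\arg\min\big\{\|U(\theta)\|:\ \theta\in\Theta,\ \|\theta-\tilde\theta\|\le\rho\big\}. \tag{5}$$

**Black-box estimator.** Take $U(\theta)=\frac1n\sum_iG_\theta(\mathbf x_i)\psi_\theta(O_i)$.

**Neighbor estimator.** For radii $r\le H$, take

$$U(\theta)=\frac{(rH)^{-d}}{n(n-1)(n-2)}\sum_{i,k,l\text{ distinct}}\mathbb I\big[\|\mathbf x_i-\mathbf x_k\|\le r,\ \|\mathbf x_i-\mathbf x_l\|\le H\big]\,G_\theta(\mathbf x_i)\,\Psi_\theta(O_i,O_k,O_l). \tag{6}$$

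For its pilot, compute $\hat q$ as cell averages on a fixed fine grid from half of the sample, and apply Eq. (4) to the other half.

### 2.5 Theoretical Guarantees

The constants $c,C$ and those in $\asymp$ may depend on $K,d,\Theta,h,P_X,e_{\min}$ and the Hölder parameters. They do not depend on $n$ or the $\epsilon_j$. Each infimum ranges over all learning rules, including rules that know $P_X$ and output functions outside Eq. (1). Throughout, $n$ is larger than a constant.

Let $\mathcal P(\hat q,\epsilon)$ be the set of pairs $(\theta,e)$ satisfying Assumptions 2.1 and 2.2 and $\|q_j-\hat q_j\|_{L^K(P_X)}\le\epsilon_j$ for all $j$.

**Theorem 2.6** (Errors Multiply)**.** *There is $\epsilon_0>0$ such that, for all $\epsilon\in[0,\epsilon_0]^K$,*

$$\sup_{\hat q}\ \inf_{\hat f}\ \sup_{\mathcal P(\hat q,\epsilon)}\mathbb E\,\mathcal E(\hat f)\ \asymp\ \frac1n+\prod_{j=1}^K\epsilon_j^2 .$$

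*The black-box estimator attains this rate without knowing $\epsilon$.*

Errors of order $n^{-1/(2K)}$ therefore suffice for the supervised rate $1/n$. Nearest-neighbor regression of a bounded response is $L^K$-consistent for every distribution (Stone, 1977). Using it for $\hat q$ gives a learner that is consistent for all measurable propensities.

For the next result, let $\mathcal X=[0,1]^d$, let $P_X$ have a density bounded away from zero and infinity, and let $h$ be Lipschitz. Fix $L>0$ and $1\ge\gamma_1\ge\dots\ge\gamma_K>0$. Let $\mathcal P_\gamma$ be the set of pairs $(\theta,e)$ satisfying both assumptions and

$$|e_j(\mathbf x)-e_j(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|^{\gamma_j}\qquad\text{for all }j,\mathbf x,\mathbf x'.$$

Put $\Gamma=\sum_{j\in V}\gamma_j$ and $\Gamma'=\sum_{j\in V'}\gamma_j$.

**Theorem 2.7** (Smoothness Adds, and Parity Matters)**.**

$$\inf_{\hat f}\ \sup_{\mathcal P_\gamma}\mathbb E\,\mathcal E(\hat f)\ \asymp\
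\begin{cases}
n^{-1}, & \Gamma\ge d/2,\\[2pt]
n^{-4\Gamma/(d+2\Gamma)}, & \Gamma<d/2,\ K\text{ even},\\[2pt]
n^{-(4\Gamma-2\gamma_K)/(d+2\Gamma-2\gamma_K)}, & \Gamma<d/2,\ K\text{ odd}.
\end{cases}$$

*The neighbor estimator attains this rate.*

For example, take $d=4$ and $\gamma_j=1/4$. Standard nonparametric regression estimates each $q_j$ only to squared error $n^{-1/9}$. The optimal exponent for the classifier is much larger:

| $K$ | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| exponent | $1/2$ | $2/3$ | $3/4$ | $6/7$ | $13/14$ | $1$ |

**Why parity appears.** Suppose Eq. (3) used only a pair, with $V'=V$. Exchanging the two observations would multiply it by $(-1)^K$. For odd $K$, its mean at $\mathbf x=\mathbf x'$ would then vanish for every $\theta$, so it would carry no information. Our estimator compares one label with a third, more distant observation. The lower bound shows that the resulting loss is unavoidable.

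**Role of the assumptions.** Neither label interaction nor a restriction on dependent selection can simply be dropped. If $J=0$, the observed law depends only on $q$, and $\eta$ is not identified. If selections may be arbitrarily dependent, identification fails again (Appendix D).

## 3 CONCLUSION

With correlated labels and independent selection, instance-dependent CMLL needs no propensity model. Estimation errors multiply across labels, smoothness exponents add, and both effects are minimax optimal. These are rates in $n$ for fixed $K$. The constants may grow rapidly with $K$, the estimating functions have $2^K$ terms, and we make no computational or empirical claim. Exact rates for $\gamma_j>1$ and for a trainable representation remain open.

## REFERENCES

Anonymous. Instance-dependent complementary multi-label learning. Submission to *ICLR*, 2027.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

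J. Bekker, P. Robberechts, and J. Davis. Beyond the selected completely at random assumption for learning from positive and unlabeled data. In *ECML PKDD*, 2019.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.

K. Furmańczyk, J. Mielniczuk, W. Rejchel, and P. Teisseyre. Double logistic regression approach to biased positive-unlabeled data. In *ECAI*, 2023.

Y. Gao, M. Xu, and M.-L. Zhang. Unbiased risk estimator to multi-labeled complementary label learning. In *IJCAI*, 2023.

Y. Gao, M. Xu, and M.-L. Zhang. Complementary to multiple labels: A correlation-aware correction approach. *IEEE TPAMI*, 46(12), 2024.

Y. Gao, J.-Y. Zhu, M. Xu, and M.-L. Zhang. Multi-label learning with multiple complementary labels. *IEEE TPAMI*, 47(9), 2025.

T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. In *NeurIPS*, 2017.

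J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

A. Katiyar, V. Shah, and C. Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601, 2020.

H. O. Lancaster. *The Chi-Squared Distribution*. Wiley, 1969.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

S. Li, X. Xia, H. Zhang, S. Ge, and T. Liu. Multi-label noise transition matrix estimation with label correlations: Theory and algorithm. arXiv:2309.12706, 2023.

R. Lipkovitz. Any-one robust treatment effect estimation with higher-order Neyman orthogonality. arXiv:2612.31778, 2026.

Y. Liu, H. Cheng, and K. Zhang. Identifiability of label noise transition matrix. In *ICML*, 2023.

L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. In *ICML*, 2018.

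J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

A. Rotnitzky, E. Smucler, and J. Robins. Characterization of parameters with a mixed bias property. *Biometrika*, 108, 2021.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

W. Wang, T. Ma, M.-K. Xie, G. Niu, and M. Sugiyama. Rethinking consistent multi-label classification under inexact supervision. In *ICLR*, 2026.

## A RELATED WORK

### A.1 Instance-Dependent Selection and Label Correlation

For a single label, our problem is positive-unlabeled learning with instance-dependent selection (Bekker et al., 2019). Furmańczyk et al. (2023) and Anonymous (2027) identify a product of two logistic factors up to order. The first step of Appendix B reuses the exponential argument of Anonymous (2027), applied to two label heads instead of a head and a propensity.

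Li et al. (2023) use label correlations to identify noise rates that do not depend on the instance. Katiyar et al. (2020) study tree Ising models under unknown constant flip rates. Liu et al. (2023) identify instance-dependent noise from repeated annotations. Here each instance is annotated once, the rates are unknown functions, and the main subject is their exact statistical cost.

### A.2 Product Bias and Semiparametric Minimax Rates

Biases that are products of two errors underlie double robustness (Rotnitzky et al., 2021). Mackey et al. (2018) and Bonhomme et al. (2024) construct scores that are orthogonal to higher order. The closest relative of Eq. (2) is the treatment-effect score of Lipkovitz (2026). It is also an alternating sum over a cube with a many-factor bias, and it yields sufficient conditions for root-$n$ inference. For $\lambda_\theta\equiv1$, Eq. (2) reduces to the centered product behind Lancaster's (1969) interaction. The black-box minimax formulation is due to Balakrishnan et al. (2023); see also Jin & Syrgkanis (2024).

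For two nuisance functions, the threshold $\gamma_1+\gamma_2\ge d/2$ and the form of our even exponent are known from Robins et al. (2008; 2009). Close-pair estimators appear in Robins et al. (2008) and Shen et al. (2020). Moment-matching priors go back at least to Lepski et al. (1999), and Shen et al. combine them with clusters of design points. To our knowledge, the exact rates for $K$ nuisance functions and the parity effect are new.

## B PROOF OF THEOREM 2.5

Put
$$t_j=\exp(a_j),\qquad \mu_B=\exp\Big(\sum_{T\subseteq B,\,|T|\ge2}J_T\Big),\qquad Z_A=\sum_{B\subseteq A}\mu_B\,t^B.$$
Then $\pi_\theta(S)=Z_{V\setminus S}/Z_V$. These are continuous functions of $\mathbf z$, so an identity between them that holds almost surely holds on an open set. We use the standard fact that functions $\exp(\mathbf u^\top\mathbf z)$ with distinct $\mathbf u$ are linearly independent over the polynomials on any open set.

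**Identification.** The function $\lambda_\theta$ determines

$$L_T:=\frac{Z_T}{\prod_{j\in T}Z_{\{j\}}}=\frac{\lambda_\theta(V\setminus T)\,\lambda_\theta(V)^{|T|-1}}{\prod_{j\in T}\lambda_\theta(V\setminus\{j\})}.$$

We have $L_{\{i,j\}}\equiv1$ exactly when $J_{\{i,j\}}=0$, so $\theta$ and $\theta'$ have the same graph. On an edge,

$$\frac1{L_{\{i,j\}}-1}=\frac{(1+\exp(-a_i))(1+\exp(-a_j))}{\exp(J_{\{i,j\}})-1}.$$

By condition (ii), the exponents $0,-\mathbf w_i,-\mathbf w_j,-\mathbf w_i-\mathbf w_j$ are distinct. Hence they and their coefficients are determined. Their sum determines $\mathbf w_i+\mathbf w_j$, and the constant term determines the denominator. Thus $\{a_i,a_j\}=\{a_i',a_j'\}$.

Since $K\ge3$ and the graph is connected, some $j$ has two neighbors $i,k$. The slopes are distinct, so $a_j'\in\{a_i,a_j\}\cap\{a_j,a_k\}=\{a_j\}$. Equality of the heads now spreads along the edges to every label. The $L_T$ then give $Z_T=Z_T'$ for all $T$, and Möbius inversion gives $J=J'$.

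By Lemma 2.3, the observed law determines $\lambda_{\theta^*}$. It therefore determines $\theta^*$ and $e_j=q_j/\pi_{\theta^*}(\{j\})$.

**Full rank.** Suppose $v^\top G_\theta=0$ almost surely, where $v=(\dot{\mathbf w},\dot\beta,\dot J)$. Then

$$\sum_{A\subseteq V}(-1)^{|A|}\frac{\partial_vZ_A}{Z_A}=0,\qquad \partial_vZ_A=\sum_{B\subseteq A}\mu_B\,l_B(\mathbf z)\,t^B,$$

where $l_B(\mathbf z)=\sum_{j\in B}(\dot{\mathbf w}_j^\top\mathbf z+\dot\beta_j)+\sum_{T\subseteq B,|T|\ge2}\dot J_T$.

Multiply by $\prod_AZ_A$. The result is a polynomial in $(\mathbf z,t)$ of degree at most $2^{K-1}$ in each $t_j$. By condition (ii), its distinct monomials in $t$ are exponentials in $\mathbf z$ with distinct exponents. So the polynomial vanishes identically, with $t$ treated as a free variable. For each fixed $\mathbf z$, it follows that $Z_V$ divides $\partial_vZ_V\prod_{A\ne V}Z_A$ in $\mathbb R[t]$.

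The polynomial $Z_V$ is irreducible. It has degree one in each variable, so a factorization would split the variables into two non-empty groups. Since $\mu_\emptyset=\mu_{\{j\}}=1$, this would force $\mu_{\{i,j\}}=1$ across the split, contrary to condition (i).

For $A\neq V$, the polynomial $Z_A$ lacks a variable and is not divisible by $Z_V$. Hence $Z_V$ divides $\partial_vZ_V$. The quotient is constant by comparison of degrees, and it is zero because $l_\emptyset=0$. Thus every $l_B$ vanishes identically, which gives $v=0$. Continuity and compactness of $\Theta$ give the uniform bound. ∎

## C PROOFS OF THE UPPER BOUNDS

On a ball containing $\Theta$, the functions $\pi_\theta,\lambda_\theta,\eta_\theta,1-\eta_\theta$ are bounded away from zero. Their derivatives in $(\theta,\mathbf z)$ of each fixed order are bounded.

**Lemma C.1** (Pilot)**.** *For each $\rho>0$ there is $\epsilon_0>0$ such that $\max_j\|\hat q_j-q_j\|_{L^K}\le\epsilon_0$ implies $\mathbb P(\|\tilde\theta-\theta^*\|>\rho)\le C/n$.*

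*Proof.* By Lemma 2.3, the expected loss of one observation in Eq. (4) equals a term free of $\theta$ plus

$$\sum_S\mathbb E\big[(q^S)^2(\lambda_\theta(S)-\lambda_{\theta^*}(S))^2\big]+O(\epsilon_0).$$

The sum vanishes at $\theta^*$. By Theorem 2.5(a), compactness and $q_j\ge c$, it is at least some $c_\rho>0$ whenever $\|\theta-\theta^*\|\ge\rho$. The loss is bounded and Lipschitz in $\theta$. Chebyshev's inequality on a fixed finite net shows that its average is uniformly within $c_\rho/4$ of its mean with probability $1-C/n$. Take $\epsilon_0$ small compared with $c_\rho$. ∎

**Lemma C.2** (Local Solution)**.** *Suppose $\mathbb E\|U(\theta^*)\|^2\le C\delta^2$. Suppose also that, outside an event of probability $C\delta^2$:*

- *the singular values of $\nabla U(\theta^*)$ are at least $c_1$;*
- *the second derivatives of $U$ are bounded by $C_1$ on the ball;*
- *$\|\tilde\theta-\theta^*\|\le\rho$.*

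*If $\rho$ is small enough in terms of $c_1$ and $C_1$, then $\mathbb E\,\mathcal E(\eta_{\hat\theta})\le C\delta^2$.*

*Proof.* On the good event, $\theta^*$ is feasible in Eq. (5) and $\|\hat\theta-\theta^*\|\le2\rho$. Taylor's formula gives

$$\tfrac{c_1}2\|\hat\theta-\theta^*\|\le\|U(\hat\theta)-U(\theta^*)\|\le2\|U(\theta^*)\|.$$

The claim follows because $\Theta$ is bounded and $\mathcal E(\eta_\theta)\le C\|\theta-\theta^*\|^2$. ∎

**Upper bound in Theorem 2.6.** Lemma 2.4 and Hölder's inequality give $\|\mathbb EU(\theta^*)\|\le C\prod_j\epsilon_j$. The entries of $U(\theta^*)$ and $\nabla U(\theta^*)$ have variance $O(1/n)$, and the second derivatives of $U$ are bounded. By Lemma 2.3,

$$\mathbb E[\nabla\psi_{\theta^*}\mid\mathbf x]=-\sum_S(-1)^{K-|S|}q^S\hat q^{V\setminus S}\,\nabla\log\lambda_{\theta^*}(S)=-q^VG_{\theta^*}+O\Big(\sum_j|\hat q_j-q_j|\Big).$$

The last step uses that $\log\lambda_\theta(S)-\log\pi_\theta(S)$ is additive over $j\in S$, so its alternating sum vanishes. Therefore

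$$\mathbb E\nabla U(\theta^*)=-\mathbb E\big[q^VG_{\theta^*}G_{\theta^*}^\top\big]+O(\epsilon_0).$$

For small $\epsilon_0$, Theorem 2.5(b) and Chebyshev's inequality give the singular value bound with probability $1-C/n$. Choose $\rho$ as in Lemma C.2, and then decrease $\epsilon_0$ as Lemma C.1 requires. Lemma C.2 applies with $\delta^2=1/n+\prod_j\epsilon_j^2$. ∎

**Upper bound in Theorem 2.7.** For a constant $\kappa\in(0,1]$, set

$$H=\kappa n^{-1/d},\qquad r=H\min\big\{1,\ n^{(2\Gamma/d-1)/(d+2\Gamma')}\big\},\qquad \delta^2=\frac1{n^2r^d}. \tag{7}$$

Substitution shows that $\delta^2$ has the order stated in the theorem. It also shows that $r^{\Gamma'}H^{\Gamma-\Gamma'}\le C\delta$, with equality of orders when $\Gamma<d/2$.

*Bias.* The conditional mean of $(rH)^{-d}\,\mathbb I[\cdots]$ in Eq. (6), given $\mathbf x_i$, lies in $[c,C]$. Lemma 2.4 therefore gives $\|\mathbb EU(\theta^*)\|\le Cr^{\Gamma'}H^{\Gamma-\Gamma'}\le C\delta$.

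*Variance.* Call a triple active if its indicator equals one. The expected number of active triples is $O(n^3r^dH^d)$. Given an active triple, the expected number of active triples sharing an index with it is $O(1)$, because their points lie within $O(H)$ of it and $nH^d\le1$. Disjoint triples are independent. Hence any statistic of the form (6), with a bounded function in place of $G_\theta\Psi_\theta$, has variance $O(1/(n^3r^dH^d))=O(\delta^2)$. This covers $U(\theta^*)$, $\nabla U(\theta^*)$ and the total weight, which controls the second derivatives.

*Derivative.* On an active triple, replacing $\mathbf x'$ and $\mathbf x''$ by $\mathbf x$ changes the conditional mean of $\nabla\Psi_{\theta^*}$ by $O(H^{\gamma_K})$. After this replacement, the mean is

$$-e^V\sum_S(-1)^{K-|S|}\,\nabla\big[\log\pi_\theta(S)+\log\pi_\theta(V'\setminus S)+\log\pi_\theta(V''\setminus S)\big]_{\theta=\theta^*}.$$

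For even $K$, the first two terms each contribute $G_{\theta^*}$ to the sum, and the third is zero. For odd $K$, the first contributes $G_{\theta^*}$. The second does not depend on whether $K\in S$, and the third does not depend on whether $1\in S$, so both cancel. In either case

$$\mathbb E\nabla U(\theta^*)=-\mathbb E\big[W(\mathbf x)G_{\theta^*}G_{\theta^*}^\top\big]+o(1)\quad\text{for some }W\ge c.$$

Theorem 2.5(b) and Chebyshev's inequality give the singular value bound with probability $1-C\delta^2$.

*Pilot.* The $q_j$ are uniformly Hölder. On a sufficiently fine fixed grid, the cell averages therefore have uniform error at most $\epsilon_0$ with probability $1-C/n$. Lemmas C.1 and C.2 complete the proof. ∎

## D PROOF OF THE LOWER BOUND IN THEOREM 2.6

**Reduction to two priors.** Take $\theta_0,\theta_1\in\Theta$ that differ only in $\beta_1$, by a small $\Delta>0$. Write $\pi_0,\pi_1$ and $\mathcal E_0,\mathcal E_1$ for the corresponding quantities. Since $\partial\eta_1/\partial\beta_1=\eta_1(1-\eta_1)\ge c$, Pinsker's inequality gives $\mathcal E_0(f)+\mathcal E_1(f)\ge c\Delta^2$ for every $f$.

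Suppose priors $\Pi_0,\Pi_1$ on admissible propensities make the sample laws under $(\theta_0,\Pi_0)$ and $(\theta_1,\Pi_1)$ differ by at most $1/2$ in total variation. Integrating the last inequality against the minimum of the two laws shows that the minimax risk is at least $c\Delta^2$.

For non-empty $T$, define

$$\ell_T(\mathbf x)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log\frac{\pi_1(S\mid\mathbf x)}{\pi_0(S\mid\mathbf x)},\qquad\text{so that}\qquad\sum_{\emptyset\ne T\subseteq S}\ell_T=\log\frac{\pi_1(S)}{\pi_0(S)}. \tag{8}$$

We have $|\ell_T|\le C\Delta$. If $h$ is Lipschitz, then $\ell_T$ is $C\Delta$-Lipschitz. Fix $\hat q_j=\pi_0(\{j\})/2$.

**The term $1/n$.** Under $\theta_b$, take $e_j=\hat q_j/\pi_b(\{j\})=1/2+O(\Delta)$, so that $q=\hat q$. The conditional outcome probabilities are bounded below and differ by $O(\Delta)$. The divergence between the sample laws is thus $O(n\Delta^2)$, and we take $\Delta=c/\sqrt n$. In the setting of Theorem 2.7 these propensities are $C\Delta$-Lipschitz, so the bound $c/n$ holds there too.

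**The product term.** Assume that all $\epsilon_j>0$. Put $\alpha_j=c\epsilon_j$ and $\Delta=c'\prod_j\alpha_j$. For $j\in T$, define

$$b_{T,j}=\alpha_j\quad(j\ne\min T),\qquad b_{T,\min T}=\frac{\exp(\ell_T)-1}{\prod_{j\in T,\ j\ne\min T}\alpha_j}.$$

For small $c'$ we have $|b_{T,j}|\le\alpha_j$. Partition $\mathcal X$ into $2n^2$ cells of equal probability. Independently on each cell, draw signs $s_{T,j}$ and set

$$e_j=\tfrac12\prod_{T\ni j}(1+s_{T,j}b_{T,j}).$$

For small $c$, these functions lie in $[1/4,3/4]$ and give $|q_j-\hat q_j|\le\epsilon_j$ everywhere, under either parameter.

Under $\Pi_1$, the signs are independent and uniform. Under $\Pi_0$, they are conditioned on $\prod_{j\in T}s_{T,j}=1$ for each $T$. Any proper subset of the signs belonging to $T$ remains independent and uniform. Hence $\mathbb E_{\Pi_1}e^S=2^{-|S|}$, while Eq. (8) gives

$$\mathbb E_{\Pi_0}e^S=2^{-|S|}\prod_{\emptyset\ne T\subseteq S}\Big(1+\prod_{j\in T}b_{T,j}\Big)=2^{-|S|}\,\frac{\pi_1(S)}{\pi_0(S)}.$$

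By Lemma 2.3, one observation has the same law under both mixtures. The conditional sample laws therefore agree whenever no two instances share a cell, which has probability at least $3/4$. This proves the bound $c\prod_j\epsilon_j^2$. ∎

An annotator who privately redraws these signs for every instance makes dependent selections, and the two observed laws then agree exactly. This proves the non-identification claim in Section 2.5.

## E PROOF OF THE LOWER BOUND IN THEOREM 2.7

By Appendix D, we may assume $\Gamma<d/2$. Use $H,r,\delta$ from Eq. (7), with $\kappa$ a small constant. Then $r/H\to0$ and

$$r^{\Gamma'}H^{\Gamma-\Gamma'}\asymp\delta,\qquad n^2r^d=\delta^{-2}.$$

The priors must now be Hölder, so nearby observations become dependent. We first reduce the construction of priors to a linear problem about kernels, and then solve that problem.

### E.1 From Kernels to Priors

For a function $b$, let $\|b\|_j=H^{-\gamma_j}\|b\|_\infty+[b]_{\gamma_j}$, where $[b]_{\gamma_j}$ is the Hölder seminorm. A *kernel* on $T\subseteq V$ is a function $M$ of a tuple $(\mathbf x_j)_{j\in T}$. It has *cost* at most $A$ if

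$$M=\int\prod_{j\in T}b_j(\mathbf x_j)\,d\Lambda(b)$$

for a signed measure $\Lambda$ of total variation at most $A$, supported on tuples with all $\|b_j\|_j\le1$. Its *energy* is

$$\mathbb E\sum_{\iota}M(\mathbf x_\iota)^2.$$

Here $\iota$ ranges over the non-constant maps $T\to\{1,\dots,n\}$, and $\mathbf x_\iota=(\mathbf x_{\iota(j)})_{j\in T}$ is a tuple of sample points.

**Lemma E.1** (Kernel Criterion)**.** *Let $\kappa$ be sufficiently small and let $C_0$ be any constant. Suppose that every non-empty $T\subseteq V$ has a kernel $M_T$ with these properties:*

- *$M_T=1$ on constant tuples, and $M_T=0$ on tuples of diameter above $2H$;*
- *its cost is at most $C_0/\delta$;*
- *its energy is at most $C_0/\delta^2$.*

*Then the minimax risk over $\mathcal P_\gamma$ is at least $c\delta^2$.*

*Proof.* Use the reduction of Appendix D with $\Delta=c_0\delta$, where $c_0$ is chosen last. Fix an integer $D\ge1$ with $(D+1)\gamma_K>d$.

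**Two auxiliary objects.** By Vandermonde inversion, there is a finitely supported signed measure $\zeta$ on $[-1,1]$ with

$$\int t^k\,d\zeta(t)=\mathbb I[k=1]\qquad(0\le k\le D).$$

Let $Q_1(s)=\frac1{D+1}\sum_{k=0}^Ds^k$. Let $Q_0$ be the degree-$D$ Taylor polynomial of $\exp(\tau(s-1))Q_1(s)$ at $s=1$. It satisfies $Q_0(1)=1$, and its coefficients are positive for a small fixed $\tau>0$. So $Q_0$ and $Q_1$ are generating functions of laws on $\{0,\dots,D\}$, and

$$\log\frac{Q_0(s)}{Q_1(s)}=\tau(s-1)+O(|s-1|^{D+1})\qquad(s\to1). \tag{9}$$

**The priors.** Let $\phi_u(\mathbf x)=\phi(\mathbf x/H-u)$, $u\in\mathbb Z^d$, be a smooth partition of unity with $\phi$ compactly supported. Let $\tilde\phi_u$ be similarly rescaled cutoffs that equal one within distance $2H$ of the support of $\phi_u$. Define

$$M_{u,T}=\ell_T(\mathbf x_{\min T})\,\phi_u(\mathbf x_{\min T})\,M_T.$$

This kernel is unchanged by multiplication by $\prod_{j\in T}\tilde\phi_u(\mathbf x_j)$. Multiplication by $\phi_u$, $\tilde\phi_u$ or $\ell_T/\Delta$ is bounded in each norm $\|\cdot\|_j$. So, for any fixed $\sigma\in(0,1)$, we can write

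$$M_{u,T}=\int\prod_{j\in T}b_j(\mathbf x_j)\,d\Lambda_{u,T}(b),$$

where $\|b_j\|_j\le\sigma$, each $b_j$ vanishes outside the support of $\tilde\phi_u$, and $\Lambda_{u,T}$ has total variation at most $C\sigma^{-K}C_0c_0$.

To $(b,t)$ associate the *multiplier* $g=(g_j)_{j\in V}$, with $g_j=1+t_jb_j$ for $j\in T$ and $g_j=1$ otherwise. Let $\nu_u$ be the sum over $T$ of the images of $\Lambda_{u,T}\otimes\zeta^{\otimes T}$ under this map. It has total mass zero, and total variation at most $\tau$ if $c_0$ is small. Adding equal mass at $g\equiv1$ to its positive and negative parts gives

$$\nu_u=\tau(\mu_u^+-\mu_u^-)$$

for probability measures $\mu_u^\pm$.

Independently for each $u$, draw independent counts $N^+$ and $N^-$. Then draw $N^+$ multipliers from $\mu_u^+$ and $N^-$ from $\mu_u^-$, all independently. Under $\Pi_0$, the counts have generating functions $(Q_0,Q_1)$. Under $\Pi_1$, they have $(Q_1,Q_0)$. Let $e_j$ be $1/2$ times the product of all the drawn $g_j$.

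At any two points, only $O(D)$ factors differ from one. For small $\sigma$, every realization therefore satisfies $e_j\in[1/4,3/4]$ and $[e_j]_{\gamma_j}\le L$.

**Clusters.** Join two sample points if their distance is at most the diameter of the support of $\tilde\phi_u$, which is $O(H)$. Call the connected components clusters. Given the instances, the annotations of different clusters are independent under both mixtures.

Condition on at most $K$ sample points. If at least $k$ further points are connected to them, then some $k$ points form a forest attached to them. A union bound over such forests bounds the probability by

$$\binom nk(K+k)^k(CH^d)^k\le C(C\kappa^d)^k. \tag{10}$$

For small $\kappa$, it follows that every cluster has at most $\log n$ points with probability $1-o(1)$.

**Moments within a cluster.** Fix a cluster $I$ with $k\le\log n$ points, and sets $S_i\subseteq V$ for $i\in I$. Write $g[S]=\prod_{i\in I}g(\mathbf x_i)^{S_i}$ and $\alpha=H^{\gamma_K}$. Then $g[S]=1+O(k\alpha)$. By the choice of $\zeta$,

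$$\int\prod_{i:\,j\in S_i}\big(1+t\,b_j(\mathbf x_i)\big)\,d\zeta(t)=\sum_{i:\,j\in S_i}b_j(\mathbf x_i)+O\big((k\alpha)^{D+1}\big).$$

Multiplying over $j\in T$ and integrating gives

$$\int g[S]\,d\nu_u=\sum_T\sum_\iota M_{u,T}(\mathbf x_\iota)+O\big((k\alpha)^{D+1}\big),$$

where $\iota:T\to I$ ranges over the maps with $j\in S_{\iota(j)}$ for all $j\in T$.

Put $s_u^\pm=\int g[S]\,d\mu_u^\pm$. Apart from the common powers of $1/2$, the index $u$ contributes the factor $Q_0(s_u^+)Q_1(s_u^-)$ to $\mathbb E_{\Pi_0}e[S]$. It contributes $Q_1(s_u^+)Q_0(s_u^-)$ to $\mathbb E_{\Pi_1}e[S]$. Only $O(k)$ indices matter, and $k(k\alpha)^{D+1}=O(1/n)$. By Eq. (9) and $\sum_u\phi_u=1$,

$$\log\frac{\mathbb E_{\Pi_0}e[S]}{\mathbb E_{\Pi_1}e[S]}=\sum_T\sum_\iota\ell_T(\mathbf x_{\iota(\min T)})\,M_T(\mathbf x_\iota)+O(1/n).$$

By Eq. (8), the constant maps contribute exactly $\sum_i\log(\pi_1(S_i\mid\mathbf x_i)/\pi_0(S_i\mid\mathbf x_i))$. Under mixture $b\in\{0,1\}$, the observed moment is

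$$m_b=\mathbb E\Big[\prod_{i\in I}\bar y_i^{S_i}\,\Big|\,\mathbf x_1,\dots,\mathbf x_n\Big]=\mathbb E_{\Pi_b}e[S]\ \prod_{i\in I}\pi_b(S_i\mid\mathbf x_i)\in(0,1].$$

The constant maps therefore cancel in $\log(m_0/m_1)$, and

$$|m_0-m_1|\le\Big|\log\frac{m_0}{m_1}\Big|\le C\Delta\sum_T\ \sum_{\iota:T\to I\text{ non-constant}}|M_T(\mathbf x_\iota)|+\frac Cn.$$

**Distance between the mixtures.** The cluster has $2^{Kk}$ outcomes. Each outcome probability is a signed sum of at most $2^{Kk}$ moments, and each is at least $c^k$. Bound the divergence by the $\chi^2$-divergence and apply the Cauchy–Schwarz inequality. This gives

$$\mathrm{KL}_I\le C\,C_2^{\,k}\Big(\Delta^2\sum_T\ \sum_{\iota:T\to I\text{ non-constant}}M_T(\mathbf x_\iota)^2+n^{-2}\Big),$$

where $C_2$ depends only on $K$ and the lower bound on $\pi_\theta(V)$.

Choose $\kappa$ small in terms of $C_2$. By Eq. (10), the factor $C_2^{\,k}$ then has bounded conditional mean given the points of any tuple $\mathbf x_\iota$. Hence the expected sum of $\mathrm{KL}_I$ over clusters with at most $\log n$ points is at most

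$$C\Delta^2C_0/\delta^2+C/n=CC_0c_0^2+C/n.$$

By Pinsker's inequality, the total variation distance is below $1/2$ for small $c_0$ and large $n$. ∎

### E.2 Construction of the Kernels

**A bound on the cost.** Consider a product of boundedly many factors $F((\mathbf x_i-\mathbf x_j)/s)$, with each $F$ taken from a fixed finite set of smooth compactly supported functions. Suppose every factor involving $\mathbf x_j$ has scale $s\ge s_j$, where $s_j\le H$. Then

$$\text{cost}\le C\prod_js_j^{-\gamma_j}. \tag{11}$$

To see this, apply Fourier inversion to each factor, and let $\Omega$ be the sum of the norms of the Fourier variables. The integrand is a product of waves in the individual $\mathbf x_j$, with frequencies at most $\Omega/s_j$. Their sine and cosine parts have $\|\cdot\|_j$-norm at most $C(1+\Omega)s_j^{-\gamma_j}$. The Fourier transforms decay faster than any power, which proves Eq. (11).

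Fix a smooth even $\chi:\mathbb R^d\to[0,1]$ that equals one for $\|\mathbf t\|\le1/2$ and zero for $\|\mathbf t\|\ge1$. Write $\chi_s(\mathbf t)=\chi(\mathbf t/s)$.

**The case of even $K$, or of $T\ne V$.** Take

$$M_T=\prod_{j\in T}\chi_r(\mathbf x_j-\mathbf x_{\min T}).$$

Here $\sum_{j\in T}\gamma_j\le\Gamma'$, so the cost is at most $Cr^{-\Gamma'}\le C/\delta$. The energy is at most $C\sum_{m=2}^Kn^mr^{d(m-1)}\le Cn^2r^d=C/\delta^2$. The first condition of Lemma E.1 is immediate.

**The case of odd $K$ and $T=V$.** The preceding kernel is now too costly. We instead work on many scales. In every piece below the top scale, one label is allowed to vary slowly.

Let $\emptyset\ne S\subsetneq A\subseteq V$, and put $i=\min S$ and $i'=\min(A\setminus S)$. For an even function $F$ that vanishes unless $s/2<\|\mathbf t\|<2s$, define

$$E^A_{s,S}[F]=F(\mathbf x_i-\mathbf x_{i'})\prod_{j\in S}\chi_{s/2}(\mathbf x_j-\mathbf x_i)\prod_{j\in A\setminus S}\chi_{s/2}(\mathbf x_j-\mathbf x_{i'}).$$

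Suppose the tuple takes at most two values $\mathbf x,\mathbf x'$. Then this kernel equals $F(\mathbf x-\mathbf x')$ if the two values split $A$ exactly into $S$ and $A\setminus S$. Otherwise it equals zero.

Define the weights

$$\omega(t)=\frac1K\Big(1-(-1)^t\binom{K-1}{t}^{-1}\Big),\qquad0\le t\le K-1.$$

The identity $t\binom{K-1}{t}=(K-t)\binom{K-1}{t-1}$ gives

$$t\,\omega(t-1)+(K-t)\,\omega(t)=1\qquad(1\le t\le K-1). \tag{12}$$

Because $K$ is odd, $\omega(t)=\omega(K-1-t)$ and $\omega(0)=\omega(K-1)=0$.

Let $r_l=2^lr$ and $H_l=2^{-3l/2}H$. Let $N$ be the largest integer with $4r_N\le H_N$, so that $r_N\asymp H_N$. For $k\in V$, put $V_k=V\setminus\{k\}$. Define

$$B_l=\sum_{k\in V}\chi_{H_l}(\mathbf x_k-\mathbf x_{\min V_k})\sum_{\emptyset\ne S\subsetneq V_k}\frac{\omega(|S|)}2\,E^{V_k}_{r_l,S}\big[\chi_{r_{l+1}}-\chi_{r_l}\big]\qquad(0\le l<N),$$

$$B_N=\prod_{j\in V}\chi_{r_N}(\mathbf x_j-\mathbf x_1)+\sum_{S\subsetneq V,\ 1\in S}E^V_{r_N,S}\big[\chi_{r_N}-\chi_{r_N}^{K-|S|}\big],$$

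$$M_V=B_N-\sum_{l<N}B_l.$$

This kernel equals one on constant tuples and vanishes on tuples of diameter above $2H$.

**Values on two-point tuples.** Suppose $t$ labels sit at $\mathbf x$ and the other $K-t$ sit at $\mathbf x'$, where $1\le t\le K-1$. Then $B_N=\chi_{r_N}(\mathbf x-\mathbf x')$.

A term of $B_l$ with $l<N$ is nonzero only if $\|\mathbf x-\mathbf x'\|\le2r_l\le H_l/2$, and then its factor $\chi_{H_l}$ equals one. By the symmetry and endpoint values of $\omega$, deleting a label at $\mathbf x$ gives total weight $\omega(t-1)$. Deleting a label at $\mathbf x'$ gives $\omega(t)$. Eq. (12) therefore yields $B_l=(\chi_{r_{l+1}}-\chi_{r_l})(\mathbf x-\mathbf x')$. The sum telescopes to

$$M_V=\chi_r(\mathbf x-\mathbf x'). \tag{13}$$

**Cost.** In the $k$-th term of $B_l$, label $k$ appears only at scale $H_l$. Every other label appears at scales at least $r_l/2$. Since $r_l\le H_l$ and $\gamma_k\ge\gamma_K$, Eq. (11) bounds the cost of $B_l$ by

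$$C\max_k\,r_l^{-(\Gamma-\gamma_k)}H_l^{-\gamma_k}\le C\,r_l^{-\Gamma'}H_l^{-\gamma_K}\le\frac C\delta\,2^{-l(\Gamma'-3\gamma_K/2)}.$$

The same bound holds for $l=N$ because $r_N\asymp H_N$. Since $K\ge3$, we have $\Gamma'\ge2\gamma_K$. The costs therefore sum to at most $C/\delta$.

**Energy.** By Eq. (13), the maps $\iota$ that take exactly two values contribute at most $Cn^2r^d$.

Now let $\iota$ take $m\ge3$ values. Each $B_l$ with $0\le l\le N$ is bounded by a constant. It is nonzero only if two of the $m$ points lie within $Cr_l$ of each other and all lie within $CH_l$. Its energy over such maps is therefore at most

$$C\sum_{m=3}^Kn^m\,r_l^d\,H_l^{d(m-2)}\le Cn^3(r_lH_l)^d\le Cn^2r^d\,2^{-ld/2}.$$

By Minkowski's inequality, the energy of $M_V$ is at most $Cn^2r^d=C/\delta^2$.

The conditions of Lemma E.1 thus hold for both parities. The minimax risk is at least

$$c\delta^2\asymp n^{-2(\Gamma+\Gamma')/(d+2\Gamma')},$$

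which completes the proof of Theorem 2.7. ∎
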